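# A LOGARITHMIC DEGREE THRESHOLD FOR APPROXIMATING MARTINGALES IN QUEUEING SIMULATION

Claude

*Autonomous unpublished manuscript*

A quadratic martingale control is highly effective for one queue, so one might expect a well-fitted quadratic to do some good for many queues. We show that it need not. Consider estimating the throughput of an exponential tandem line with $N$ unit buffers whose end servers run at half speed. As $N\to\infty$, the best polynomial control of any fixed degree removes only a fraction $N^{-1/2+o(1)}$ of the asymptotic variance. The fraction removed passes from 0 to 1 at degree $\frac{3\sqrt3}{4\pi}\log N$, in a Gaussian window, and we find the exact exponents on both sides. Controls with at most $N^{0.2\log N}$ Walsh terms remove a vanishing fraction, whatever their degree. The same lower bound on the degree holds for a closed cycle of $N$ identical exponential servers in the heavy-traffic limit.

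**Introduction.** There are two steps in the approximating martingale method of Henderson and Glynn (2002). One first chooses an approximation $u$ to the solution $u^*$ of Poisson's equation. One then uses the martingale generated by $u$ as a control variate. The choice $u=u^*$ gives zero variance, and simple choices can do very well. For the mean waiting time in the single-server queue, their Theorem 10 shows that one quadratic lowers the variance constant from order $(1-\rho)^{-4}$ to $O((1-\rho)^{-2})$.

How complicated must $u$ be when there are many queues? In this paper we determine the degree that is necessary and sufficient for estimating the throughput of a standard tandem line with $N$ unit buffers. It is $\kappa_*\log N$ to leading order, where
$$\kappa_*=\frac{3\sqrt3}{4\pi}=0.4134\ldots$$
and logarithms are natural. Below this threshold, no choice of coefficients removes a fixed fraction of the variance. This is so even though polynomials below the threshold can approximate $u^*$ with a relative mean-square error that is a negative power of $N$. We also show that superpolynomially many Walsh terms are needed, and we extend the lower bound on the degree to a cyclic Jackson network in heavy traffic.

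Controls of this kind for finite chains appear in Andradóttir et al. (1993), and Assaraf and Caffarel (1999) develop a related zero-variance principle. Henderson and Meyn (2020) use quadratic $u$ in open multiclass networks. They observe numerically that the gain shrinks with congestion, and they ask how the coefficients are best chosen. Dai and Gluzman (2022) use the method in reinforcement learning for networks. We know of no earlier result that determines how the best attainable variance in a queueing network depends on the degree of $u$ and the number of stations.

Our networks are totally asymmetric exclusion processes, whose diffusion constants were computed by Derrida et al. (1993, 1995). The closest work in technique concerns the periodic KPZ equation. Dunlap et al. (2023) average over an independent stationary profile and reduce the diffusion constant to Brownian motion in a wedge. Their Remark 4.3 records the exponent for a general correlation. Gu and Komorowski (2024) give the associated corrector explicitly. Our Proposition 1 is a queueing counterpart of that formula. It is also related to a construction of Benoist and Quint (2016) and to the reversibility of production lines (Muth 1979). Landim et al. (2004) truncate resolvent equations for exclusion processes by degree, and the study of Walsh spectra through resampling comes from Benjamini et al. (1999). What is new here is that the wedge exponent, as a function of the correlation, determines how the simulation variance is distributed over degrees.

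This paper is organized as follows. Section 1 gives an example, and §2 solves Poisson's equation. The threshold theorem is in §3. In §4 we consider accuracy and the number of terms, and in §5 the cyclic network. Section 6 discusses the scope of the results. Most proofs are in the Appendix.

**1. A first example.** A *line* has buffers $1,\dots,N$ of finite capacity and servers $0,\dots,N$. Server $x$ moves a job from buffer $x$ to buffer $x+1$ at rate $c_x>0$, provided that the former is not empty and the latter is not full. Server 0 draws from an unlimited supply, and server $N$ discharges from the system. A *ring* has $N\ge2$ unlimited buffers, servers $1,\dots,N$, and $J$ circulating jobs, with buffer $N+1$ identified with buffer 1. In either case, let $d$ be the number of servers.

The vector $Y(t)$ of buffer contents is a finite irreducible Markov chain with stationary law $\pi$. Let $e_x(y)$ indicate that server $x$ can work in state $y$, and let $\nabla_xu(y)$ be the change in $u$ when it completes a job. The generator is $Au=\sum_xc_xe_x\nabla_xu$. The throughput is $\alpha=\pi f$, where $f=d^{-1}\sum_xc_xe_x$.

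The martingale estimator of $\alpha$ is
$$\frac1t\int_0^t(f+Au)(Y(s))\,ds,$$
and $u=0$ gives the standard estimator. If $Au^*=\alpha-f$, then $f+Au-\alpha=-A(u^*-u)$. By the martingale central limit theorem, the time-average variance constant is
$$\sigma^2(u)=\sum_xc_x\,\pi\big[e_x(\nabla_xu^*-\nabla_xu)^2\big].\tag{1}$$
For $k\ge1$, define
$$R(k)=\min\{\sigma^2(u)/\sigma^2(0):\ u\text{ is a polynomial in }y\text{ of degree at most }k\}.$$
The minimum includes the optimal choice of all control coefficients.

DEFINITION 1. The *critical line* has unit buffers, $c_0=c_N=1/2$, and $c_x=1$ otherwise.

For this line, the total transition rates into and out of each state agree, because the number of adjacent pairs 10 exceeds the number of pairs 01 by $y_1-y_N$. So $\pi$ is uniform on $\{0,1\}^N$, and $c_x\pi(e_x)=\alpha=1/4$ for every $x$. The polynomials of degree at most $k$ are exactly the sums of arbitrary functions of at most $k$ buffers, adjacent or not.

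EXAMPLE 1. Take the critical line with $N=2$. Direct calculation gives $u^*=y_1/6+y_2/12-y_1y_2/4$ and $\sigma^2(0)=1/96$. The best linear $u$ has variance constant $1/128$. Thus $R(1)=3/4$ and $R(2)=0$.

We will see that $R(2)\to1$ as the line grows.

**2. Poisson's equation for lines and rings.** In the *reversed network*, server $x$ moves jobs in the opposite direction at the same rate. Let $Y'$ have the stationary law of that network. Given $y$, put
$$Z_x=\sum_{i=1}^x(Y_i'-y_i),\qquad P_x(y)=P(x\text{ is the unique minimizer of }Z),$$
where $x$ ranges over the servers.

PROPOSITION 1. *For any line or ring, Poisson's equation $Au^*=\alpha-f$ is solved by*
$$u^*(y)=E\Big[\min_xZ_x-\frac1d\sum_xZ_x\Big].$$
*Moreover, $P_x=0$ where $e_x=0$, and $\nabla_xu^*=P_x-1/d$ where $e_x=1$. With $\Delta=\sum_xc_x\pi(P_x^2)$,*
$$\sigma^2(0)=\Delta-\alpha/d.\tag{2}$$
*The total number $D(t)$ of service completions satisfies $\operatorname{Var}D(t)\sim d^2\Delta t$.*

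The proof is short and explains where the minimum comes from, so we give it here.

PROOF. Let $\varphi(y,y')$ be the expression in brackets when $Y'=y'$. Let $1_x$ indicate that $x$ is the unique minimizer. A completion at server $x$, in either network, raises $Z_x$ by one relative to the other coordinates. It therefore changes $\varphi$ by $1_x-1/d$.

If $1_x=1$, then $y_x'<y_x$ and $y'_{x+1}>y_{x+1}$ whenever these buffers exist. So server $x$ can work in both networks. Using primes for the reversed network, we get
$$f(y)+A_y\varphi=\sum_xc_x1_x=f'(y')+A'_{y'}\varphi.$$
Averaging over $Y'$ shows that $f+Au^*=\sum_xc_xP_x$ is constant. Averaging under $\pi$ identifies the constant as $\alpha$. Expanding the square in (1) now gives (2). Finally, $D(t)/d+u^*(Y(t))-\alpha t$ is a martingale whose jump at a completion by server $x$ is $P_x$. This gives the last assertion. □

**3. The degree threshold.** In this section and the next, the network is the critical line. Then $Y'$ is uniform on $\{0,1\}^N$. Put $s_i=1-2y_i$ and $s_i'=2Y_i'-1$, so that $Z$ has steps $(s_i+s_i')/2$. Every function of $s$ has a Walsh expansion $g=\sum_S\hat g(S)\chi_S$, where $\chi_S=\prod_{i\in S}s_i$. Define
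$$\psi_n(s)=P\Big(1+\sum_{i\le j}\frac{s_i+s'_i}2>0\text{ for all }j\le n\ \Big|\ s\Big),\qquad q_n(r)=\sum_Sr^{|S|}\hat\psi_n(S)^2,$$
with the conventions $\psi_0=1$ and $\psi_{-1}=2$.

On $\{e_x=1\}$, the buffers adjacent to server $x$ are fixed. We regard $P_x$ and $\nabla_xu$ as functions of the remaining signs. For $x$ to be the unique minimizer, the first step of $Z$ on each side must be upward, and $Z$ must then stay above $Z_x$. Hence
$$P_x=\tfrac14\,\psi_{x-1}(-s_{x-1},\dots,-s_1)\,\psi_{N-x-1}(s_{x+2},\dots,s_N).\tag{3}$$

By Parseval's identity, $\mathbf P(x,S)=\hat P_x(S)^2/(4\Delta)$ is a probability distribution on pairs $(x,S)$. Let $K=|S|$. The next result shows that $K$ describes what polynomials can achieve.

PROPOSITION 2. *For $k\ge1$, the truncation $u_k=\sum_{|S|\le k}\hat u^*(S)\chi_S$ minimizes $\sigma^2$ among polynomials of degree at most $k$, and $\sigma^2(u_k)=\Delta\,\mathbf P(K\ge k)$. Furthermore,*
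$$\Delta\,\mathbf E\,r^K=\frac1{64}\sum_{x=0}^Nq_{x-1}(r)\,q_{N-x-1}(r).\tag{4}$$

For $r\le1$, $q_n(r)$ is the probability that two walks with correlation $r/2$ both stay positive. The corresponding wedge exponent is
$$\beta(r)=\frac{\pi}{\arccos(-r/2)}.$$
For $r>1$, this interpretation of $q_n(r)$ fails, but the exponent remains correct.

PROPOSITION 3. *Uniformly for $0\le r\le1$, $n^{\beta(r)/2}q_n(r)$ converges to a positive continuous function of $r$. For each $1<r<2$, $q_n(r)\asymp n^{-\beta(r)/2}$.*

Now define
$$I(\kappa)=\sup_{0<r<2}\Big\{\kappa\log r+\beta(r)-\frac32\Big\},\qquad v_*=\frac{\sqrt3}\pi-\frac9{4\pi^2}=0.3233\ldots.$$
The function $I$ decreases strictly from $I(0)=1/2$ to $I(\kappa_*)=0$, and it increases strictly thereafter.

THEOREM 4. *For the critical line, let $N\to\infty$, and suppose that $k=k_N\ge1$ satisfies $k/\log N\to\kappa\in[0,\infty)$.*

1. *If $\kappa<\kappa_*$, then $1-R(k)=N^{-I(\kappa)+o(1)}$.*
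2. *If $\kappa>\kappa_*$, then $R(k)=N^{-I(\kappa)+o(1)}$.*
3. *If $(k-\kappa_*\log N)/\sqrt{v_*\log N}\to z\in\mathbb R$, then $R(k)\to1-\Phi(z)$, where $\Phi$ is the standard normal distribution function.*

REMARK 1. Taking $\kappa=0$ shows that the best polynomial of any fixed degree removes a fraction $N^{-1/2+o(1)}$ of the variance. No charge is made for finding or evaluating that polynomial.

**4. Accuracy and the number of terms.** Low-degree polynomials do not fail for lack of mean-square accuracy.

PROPOSITION 5. *There is a constant $C$ such that, for the critical line with $N$ sufficiently large and every $k\ge1$,*
$$\pi[(u^*-u_k)^2]\le C\,2^{-k}\operatorname{Var}_\pi u^*.$$

For example, at degree $\lfloor0.4\log N\rfloor$ the relative mean-square error is $O(N^{-1/4})$, yet the fraction of the variance removed tends to zero.

One might hope to avoid Theorem 4 by keeping a modest number of well-chosen high-degree terms. The next result rules this out in the Walsh basis.

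THEOREM 6. *For the critical line and fixed $\epsilon>0$, we have $\sigma^2(u)\ge(1-o(1))\sigma^2(0)$ as $N\to\infty$, uniformly over all $u$ with at most $N^{(\kappa_*/2-\epsilon)\log N}$ nonzero Walsh coefficients.*

REMARK 2. By Theorem 4, $N^{(\kappa_*+\epsilon)\log N}$ terms suffice to make the variance ratio tend to zero. The number of terms needed is therefore $N^{\Theta(\log N)}$.

REMARK 3. A function of $m$ buffers has at most $2^m$ Walsh terms. So Theorem 6 covers any sum of polynomially many arbitrary functions, each depending on at most $m=o(\log^2N)$ buffers.

**5. Cyclic networks in heavy traffic.** The obstruction does not depend on blocking. Consider the ring with all $c_x=1$, which is a closed Jackson network. Both it and its reversal have the uniform stationary law on the allocations of $J$ jobs. Letting $J\to\infty$ sends every utilization to one. Write $R_{N,J}(k)$ for $R(k)$, where the polynomials are now in the queue lengths.

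THEOREM 7. *For the ring with unit service rates, suppose that $k=k_N\ge1$ and $k/\log N\to\kappa\in[0,\kappa_*)$. Then, as $N\to\infty$,*
$$\limsup_{J\to\infty}\,\big(1-R_{N,J}(k)\big)\le N^{-I(\kappa)+o(1)}.$$

Thus a quadratic gives an unbounded heavy-traffic gain for the waiting time in one queue, while the best quadratic gives almost no gain for the throughput of a long cycle.

**6. Extensions/issues.** Henderson and Glynn (2002, §9) suggest switching the martingale on and off. More generally, one can integrate a separate function $g_x$ of the state against the compensated completion process of each server. The variance constant is then (1) with $g_x$ in place of $\nabla_xu$. Our lower bounds use only the degree or the number of terms of $\nabla_xu$. They therefore apply to these controls when each $g_x$, including any switching factor, has degree less than $k$ or obeys the bound in Theorem 6.

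The results have several limits. Both networks have known throughput and serve as test cases for the method. The bounds do not cover all efficiently computable $u$. Indeed, on the critical line the formula in Proposition 1 can be evaluated in $O(N^2)$ arithmetic operations by Lindley's recursion. The threshold is asymptotic and grows slowly. We have not proved that it is attained on the ring, and the exponents in Theorem 6 and Remark 2 differ by a factor of two.

**Appendix: Proofs.** Three lemmas, stated and proved at the end, supply the random walk estimates. Positive constants $c$ and $C$ may change from line to line.

Let $(s,\tilde s)$ and $(s',\tilde s')$ be independent pairs of symmetric signs with correlations $r_1,r_2\in[0,1]$, where $r=r_1+r_2<2$. The *$(r_1,r_2)$-walk* $X$ has independent steps distributed as $\frac12(s+s',\tilde s+\tilde s')$. The coordinates of a step have variance $1/2$ and correlation $r/2$. Let $\tau$ be the first time that a coordinate of $X$ is zero.

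PROOF OF PROPOSITION 2. If $S$ contains exactly one buffer $i$ adjacent to server $x$, then $\nabla_x\chi_S=\pm2\chi_{S\setminus\{i\}}$. Otherwise $\nabla_x\chi_S=0$. Thus $\nabla_x$ maps Walsh level $j$ into level $j-1$. By (1),
$$\sigma^2(u)=\frac14\sum_x\|P_x-1/d-\nabla_xu\|_2^2.\tag{A1}$$
If $u$ has degree at most $k$, the levels $j\ge k$ of $P_x$ are left intact in (A1). The choice $u=u_k$ cancels all the other levels. Equation (4) follows from (3), whose two factors involve disjoint variables. □

PROOF OF PROPOSITION 3. Let $F^a(s,s')$ indicate that $a+\sum_{i\le j}(s_i+s_i')/2>0$ for all $j\le n$, and put $\psi_n^a=E[F^a\mid s]$. Write $\|g\|_{(r)}^2=\sum_Sr^{|S|}\hat g(S)^2$.

Exchanging $s_i$ with $s'_i$ leaves $F^a$ unchanged. So its Walsh coefficient $\hat F^a(S,S')$ depends only on $S\triangle S'$ and $S\cap S'$. Grouping terms by these two sets gives
$$P_{(a,a)}(\tau>n)=\sum_{S,S'}r_1^{|S|}r_2^{|S'|}\hat F^a(S,S')^2=\sum_{m\ge0}w_m(r_1r_2)^m=:Q(r_1r_2).$$
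Here $w_m\ge0$ depends on $(r_1,r_2)$ only through $r$, and $w_0=\|\psi^a_n\|_{(r)}^2$. For $r\le1$, take $a=1$ and $(r_1,r_2)=(r,0)$, and apply Lemma 8.

Now let $1<r<2$. The parameter pairs $(1,r-1)$ and $(r/2,r/2)$ have products $t_1=r-1$ and $t_2=r^2/4$, and $\lambda=t_1/t_2<1$. Since $Q(t_1)-w_0\le\lambda(Q(t_2)-w_0)$,
$$\frac{Q(t_1)-\lambda Q(t_2)}{1-\lambda}\le w_0\le Q(t_2).$$
The right inequality, with $a=1$, gives the upper bound on $q_n(r)$. By Lemma 8, $n^{\beta(r)/2}$ times the left side converges to $\gamma_rV(a,a)(1+O(1/a))$. Fix $a$ so large that this limit is positive. Then $\|\psi_n^a\|_{(r)}^2\ge cn^{-\beta(r)/2}$ for large $n$.

It remains to move the starting point back to 1. Fix the first $a-1$ signs in $\psi_{n+a-1}$ to be $j$ pluses followed by minuses, where $0\le j<a$. The result is a linear combination of $\psi_n^1,\dots,\psi_n^{j+1}$. Its coefficients do not depend on $n$, and the last one is $2^{-(a-1)}$. This triangular system expresses $\psi_n^a$ as a fixed combination of restrictions of $\psi_{n+a-1}$. For $r\ge1$, fixing one sign at most doubles $\|\cdot\|_{(r)}^2$. Hence $\|\psi_n^a\|_{(r)}^2\le Cq_{n+a-1}(r)$. □

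PROOF OF THEOREM 4. For $0<r<2$ we have $1<\beta(r)<2$. So (4), Proposition 3 and a Riemann sum give $\Delta\mathbf Er^K\asymp N^{1-\beta(r)}$. Uniformly on $[1/2,1]$, the ratio of the two sides converges to a positive continuous function. Since $\beta(1)=3/2$,
$$\Delta\asymp N^{-1/2},\qquad \mathbf Ee^{\theta K}\asymp N^{\Lambda(\theta)},\qquad\Lambda(\theta)=\tfrac32-\beta(e^\theta),\quad\theta<\log2.\tag{A2}$$
Put $\delta_N=\alpha/(d\Delta)\asymp N^{-1/2}$. By (2) and Proposition 2,
$$R(k)=\frac{\mathbf P(K\ge k)}{1-\delta_N},\qquad1-R(k)=\frac{\mathbf P(K<k)-\delta_N}{1-\delta_N}.\tag{A3}$$

The function $\Lambda$ is analytic, and it is convex as a limit of convex functions. Its derivative tends to 0 as $\theta\to-\infty$ and to $\infty$ as $\theta\to\log2$. So $\Lambda'$ is an increasing bijection onto $(0,\infty)$. Differentiation gives $\Lambda'(0)=\kappa_*$ and $\Lambda''(0)=v_*$. The stated properties of $I$, the Legendre transform of $\Lambda$, follow.

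Suppose that $\kappa>0$ and $\kappa\ne\kappa_*$. Chernoff's inequality bounds the relevant tail of $K$ above by $N^{-I(\kappa)+o(1)}$. For the lower bound, take any $\kappa'=\Lambda'(\theta)$ and tilt $\mathbf P$ by $e^{\theta K}$. By (A2) and Chernoff's inequality, $K/\log N\to\kappa'$ in probability under the tilted law. Undoing the tilt shows that $K/\log N$ lies in any fixed neighbourhood of $\kappa'$ with probability at least $N^{-I(\kappa')+o(1)}$. Let $\kappa'$ approach $\kappa$ from inside the tail. Since $I(\kappa)<1/2$ on $(0,\kappa_*)$, the term $\delta_N$ in (A3) is negligible. This proves parts 1 and 2 for $\kappa>0$.

If $\kappa=0$, Chernoff's inequality with $r\downarrow0$ gives the upper bound. Since $q_n(0)\asymp1/(n+2)$, (4) gives $\mathbf P(K=0)\asymp N^{-1/2}\log N$. This dominates $\delta_N$ and gives the lower bound.

For part 3, the uniform convergence on $[1/2,1]$ gives, for every $\theta\le0$,
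$$\mathbf E\exp\Big(\theta\,\frac{K-\kappa_*\log N}{\sqrt{\log N}}\Big)\to e^{v_*\theta^2/2}.$$
After tilting by $\theta=-1$, the moment generating functions converge near the origin, so the tilted laws converge weakly. Undoing the tilt on compact sets shows that the original laws converge to $N(0,v_*)$. Now use (A3). □

PROOF OF PROPOSITION 5. The function $\varphi$ of §2 is invariant under exchanging $s_i$ with $s_i'$. So $\hat u^*(S)=\hat\varphi(S,\emptyset)$ equals $\hat\varphi(S_1,S\setminus S_1)$ for each of the $2^{|S|}$ subsets $S_1$ of $S$. Changing one of the $2N$ signs changes $\varphi$ by at most 1. The Efron–Stein inequality therefore gives
$$\sum_{S\ne\emptyset}2^{|S|}\hat u^*(S)^2\le\operatorname{Var}\varphi\le N/2.$$

It remains to show that $\operatorname{Var}_\pi u^*\ge cN$. Put $b_i=\hat u^*(\{i\})$ and $b_0=0$. For $x<N$, the constant term of $\nabla_xu^*$ is $2(b_x-b_{x+1})=\hat P_x(\emptyset)-1/d$. By (3) and Proposition 3 at $r=0$, $\hat P_x(\emptyset)\ge c/\sqrt{(x+1)N}$. Summing over $x<i$ gives $-2b_i\ge c\sqrt{i/N}-i/N$. This is bounded away from zero for a positive fraction of the indices $i$. □

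PROOF OF THEOREM 6. The marginal law of $x$ under $\mathbf P$ is of order $N^{1/2}(x+1)^{-3/4}(N-x+1)^{-3/4}$. So $\min(x,N-x)\ge N/\log N$ with probability tending to one. Given $x$, the parts of $S$ on the two sides of $x$ are independent by (3), and each has the law considered in Lemma 10. Hence there is a set $\mathcal T$ of pairs, with $\mathbf P(\mathcal T)\to1$, on which
$$\mathbf P(x,S)\le\exp\{-(\kappa_*/2-\epsilon/2)\log^2N\}.$$

Suppose that $u$ has $M$ Walsh terms. Then each $1/d+\nabla_xu$ has at most $M+1$. Let $\mathcal A$ be the set of pairs $(x,S)$ that occur in these functions. By (A1), $\sigma^2(u)\ge\Delta(1-\mathbf P(\mathcal A))$. Under the assumed bound on $M$,
$$\mathbf P(\mathcal A)\le\mathbf P(\mathcal T^c)+(N+1)(M+1)\exp\{-(\kappa_*/2-\epsilon/2)\log^2N\}\to0.$$
Since $\sigma^2(0)\le\Delta$, the result follows. □

PROOF OF THEOREM 7. The ring is the exclusion process with $N$ particles and $J$ holes, the queues being the gaps between particles. By Proposition 1, $\Delta$ is the asymptotic variance rate of the displacement of one particle. Derrida et al. (1993) show that this rate is
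$$\Delta=\frac{(2N+2J-3)!}{(2N-1)!\,(2J-1)!}\left[\frac{(N-1)!\,J!}{(N+J-1)!}\right]^2.$$
As $J\to\infty$, it converges to $4^{N-1}(N-1)!^2/(2N-1)!\asymp N^{-1/2}$. Also, $\alpha/d\le1/N$.

Let $U$ and $U'$ be independent and uniform on the simplex $\{v\ge0:\sum_{i=1}^Nv_i=1\}$. Put
$$p(v)=P\Big(\sum_{i\le j}(U_i'-v_i)>0\text{ for }1\le j<N\Big).$$
Let $\Pi$ be the projection in $L^2(U)$ onto polynomials of degree at most $k$.

If $u$ has degree at most $k$, so does $1/d+\nabla_xu$. By (1) and symmetry, $\Delta-\sigma^2(u)$ is then at most $N$ times the squared norm of the projection of $P_N$ onto these polynomials under $\pi(\cdot\mid e_N=1)$. As $J\to\infty$, $y/J\Rightarrow U$ under this law, and $P_N(y)\to p(v)$ whenever $y/J\to v$. The Gram matrices of the monomials in $N-1$ coordinates of $y/J$ have a nonsingular limit. So the projection norms converge, and for large $N$,
$$\limsup_{J\to\infty}(1-R_{N,J}(k))\le CN^{3/2}\|\Pi p\|_2^2.\tag{A4}$$

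Write $U=\zeta/T$, where the $\zeta_i$ are independent standard exponentials and $T=\sum_i\zeta_i$ is independent of $U$. Fix $r\in(0,1)$. Form $\tilde\zeta$ by resampling each coordinate independently with probability $1-r$, and normalize it to get $\tilde U$. Let $\sum_Sp_S$ be the Hoeffding decomposition of $p(U)$ as a function of $\zeta$. Then $E[p(U)p(\tilde U)]=\sum_Sr^{|S|}\|p_S\|_2^2$ (O'Donnell 2014, Chapter 8).

If $g$ has degree at most $k$, then $T^kg(U)$ is a polynomial of degree at most $k$ in $\zeta$. It is thus orthogonal to every $p_S$ with $|S|>k$. By the Cauchy–Schwarz inequality,
$$(ET^k)^2\langle g,p\rangle^2\le ET^{2k}\,\|g\|_2^2\;r^{-k}E[p(U)p(\tilde U)].$$
Since $ET^{2k}/(ET^k)^2\le(1+k/N)^k$, we obtain
$$\|\Pi p\|_2^2\le e^{k^2/N}r^{-k}E[p(U)p(\tilde U)].\tag{A5}$$

Take two further independent exponential vectors $\zeta',\zeta''$, with normalizations $U',U''$. The expectation in (A5) is the probability that all proper partial sums of both $U'-U$ and $U''-\tilde U$ are positive. Except with probability $O(e^{-c\log^2N})$, the four normalizing sums lie within $\sqrt N\log N$ of $N$. Put $\lambda=1+3N^{-1/2}\log N$ and $n=\lfloor N^{1-\epsilon}\rfloor$, where $0<\epsilon<1/2$. The positivity event then forces two planar walks to stay in $[0,\infty)^2$. Their steps are
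$$(\lambda\zeta'_i-\zeta_i,\ \lambda\zeta''_i-\tilde\zeta_i),\quad i=1,\dots,n,$$
and
$$(\lambda\zeta_i-\zeta'_i,\ \lambda\tilde\zeta_i-\zeta''_i),\quad i=N,\dots,N-n+1.$$

For large $N$ these walks are independent. Their steps have drift $o(n^{-1/2})$, bounded moments of every order, and limiting correlation $r/2$. Apply Lemma 9 to each, with $b=2$ and $m\asymp N^\epsilon$. Letting $\epsilon\downarrow0$ gives $E[p(U)p(\tilde U)]\le N^{-\beta(r)+o(1)}$. The right side of (A4) is therefore at most $N^{3/2-\beta(r)-\kappa\log r+o(1)}$. Since $\kappa<\kappa_*$, optimizing over $r\in(0,1)$ gives the exponent $-I(\kappa)$. □

For a fixed step law, the asymptotics in the next lemma are a special case of Denisov and Wachtel (2015). We need uniformity in the parameters, so we give a proof along their lines.

LEMMA 8. *Write $\beta=\beta(r)$. There are a constant $\gamma_r>0$ and a function $V$, both depending only on $r$, and a positive function $H$ on $\{1,2,\dots\}^2$, with the following properties. The function $V$ is homogeneous of degree $\beta$ and positive in the open quadrant. Both $\gamma_r$ and $H(z)$ are continuous in $(r_1,r_2)$. Uniformly on compact parameter sets with $r<2$:*

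1. *$H(z)=V(z)+O(|z|^{\beta-1})$.*
2. *For fixed $z$ and $0\le q\le4$, $E_z[|X_n|^q;\tau>n]\le Cn^{(q-\beta)/2}$.*
3. *For fixed $z$, $n^{\beta/2}P_z(\tau>n)\to\gamma_rH(z)$.*

PROOF. Put $\xi=\pi/\beta\in[\pi/2,\pi)$. The map $z\mapsto\sqrt2(z_1+z_2e^{i\xi})/\sin\xi=\varrho e^{i\omega}$ takes the quadrant to the wedge $0\le\omega\le\xi$, and it makes the step covariance the identity. Define
$$V=\varrho^\beta\sin\beta\omega,\qquad W=\varrho^{\beta-1}\cos\big((\beta-\tfrac12)(\omega-\tfrac\xi2)\big).$$
In the wedge, $V$ is harmonic and vanishes on the boundary. Also, $W\asymp\varrho^{\beta-1}$, and the Laplacian of $W$ is $-(\beta-\frac34)W/\varrho^2$. The steps are bounded and symmetric and cannot jump across an axis. Taylor's formula gives
$$E_zV(X_1)-V(z)=O(|z|^{\beta-4}),\qquad E_zW(X_1)-W(z)\le-c|z|^{\beta-3},$$
the second bound holding outside a fixed ball.

From inside that ball, the walk hits an axis in boundedly many steps with probability bounded below. So its expected number of visits there before $\tau$ is bounded. Since $W\ge0$, Dynkin's formula yields $E_z\sum_{j<\tau}|X_j|^{\beta-3}\le C|z|^{\beta-1}$. Applying Dynkin's formula to $V$ now shows that $H(z)=\lim_nE_z[V(X_n);\tau>n]$ exists and satisfies part 1. It also shows that these expectations are at most $C|z|^\beta$. By the Markov property, $H(z)=E_z[H(X_m);\tau>m]$. In particular, $H(z)\ge16^{-a}H(z+(a,a))>0$ for large $a$.

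Extend $V$ by zero outside the quadrant. It is nondecreasing in each coordinate, because its partial derivatives are positive multiples of $\sin((\beta-1)\omega)$ and $\sin((\beta-1)\omega+\xi)$. The signs driving the walk satisfy the FKG inequality, and $\{\tau>n\}$ is an increasing event. With the central limit theorem, this gives
$$C\ge E_z[V(X_n);\tau>n]\ge P_z(\tau>n)\,E_zV(X_n)\ge cn^{\beta/2}P_z(\tau>n).$$
Burkholder's inequality then gives $E_z|X_{n\wedge\tau}|^4\le C(1+E_z(n\wedge\tau)^2)\le Cn^{2-\beta/2}$. Part 2 follows by Hölder's inequality. Parts 1 and 2 imply
$$E_z[V(X_m);\tau>m]=H(z)+O(m^{-1/2}).\tag{A6}$$
So $H(z)$ is a uniform limit of continuous functions of the parameters.

Let $\Psi(v)$ be the probability that Brownian motion with the covariance of one step, started at $v$, stays in the quadrant until time 1. In the coordinates above (Iyengar 1985, Metzler 2010),
$$\Psi=\sqrt{\tfrac2\pi}\,\varrho e^{-\varrho^2/4}\sum_{j\text{ odd}}\frac{\sin j\beta\omega}{j}\Big[\mathcal I_{(j\beta-1)/2}\big(\tfrac{\varrho^2}4\big)+\mathcal I_{(j\beta+1)/2}\big(\tfrac{\varrho^2}4\big)\Big],$$
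where $\mathcal I_\nu$ is the modified Bessel function. Using its power series for $\varrho\le1$, and $\Psi\le1$ otherwise, we get
$$\Psi(v)=\gamma_rV(v)+O(|v|^{\beta+1}),\qquad\Psi(v)\le C|v|^\beta,\tag{A7}$$
with $\gamma_r$ positive and continuous.

Next, $\sup_z|P_z(\tau>n)-\Psi(z/\sqrt n)|\to0$ uniformly in the parameters. Indeed, both terms are joint distribution functions of negated running minima. Along any convergent sequence of parameters, Donsker's theorem gives them the same continuous limit, and Pólya's theorem makes the convergence uniform.

Finally, take $m=\lfloor\epsilon n\rfloor$ with $\epsilon<1/2$. The Markov property at time $m$, part 2, (A6) and (A7) give
$$n^{\beta/2}P_z(\tau>n)=(1-\epsilon)^{-\beta/2}\gamma_rH(z)+O(\sqrt\epsilon)+o(1).$$
Letting $\epsilon\downarrow0$ proves part 3. □

LEMMA 9. *Fix $r\in(0,1)$ and an integer $b\ge2$. Consider a sequence of planar processes $(X_j:0\le j\le n)$ and powers $m\le n$ of $b$, with $m\to\infty$. Suppose that the following hold for powers $t$ of $b$ in $[m,n]$.*

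1. *The increments after time $t$ are independent of $\mathcal F_t=\sigma(X_0,\dots,X_t)$.*
2. *For every $q\ge1$, $E|X_j-X_t|^q\le C_qj^{q/2}$ for $t\le j\le n$.*
3. *For every $L$ and every choice of $t\le n/L$ along the sequence, $t^{-1/2}(X_{\lfloor st\rfloor}-X_t)$, $1\le s\le L$, converges weakly to a fixed driftless Brownian motion with equal positive variances and correlation $r/2$.*

*Then, with a deterministic $o(1)$,*
$$P\big(X_j\in[0,\infty)^2\text{ for }m\le j\le n\mid\mathcal F_m\big)\le\Big(1+\frac{|X_m|^2}m\Big)\Big(\frac mn\Big)^{\beta(r)/2}n^{o(1)}.$$

PROOF. Write $\beta=\beta(r)$ and $w_t=1+|X_t|^2/t$. Fix $\epsilon\in(0,1)$ and a power $L>1$ of $b$. Let $\Omega_t$ be the event that $X$ stays in the quadrant during $[t,Lt]$. By condition 3, Pólya's theorem and (A7), far enough along the sequence we have $P(\Omega_t\mid\mathcal F_t)\le Cw_tL^{-\beta/2}$ for all admissible $t$. Here $C$ does not depend on $L$. We claim that
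$$E[w_{Lt};\Omega_t\mid\mathcal F_t]\le C_\epsilon L^{-(1-\epsilon)\beta/2}w_t,$$
with $C_\epsilon$ also independent of $L$. If $w_t\le L$, condition 2 bounds every conditional moment of $w_{Lt}$, and the claim follows from Hölder's inequality. If $w_t>L$, the left side is at most $C(1+w_t/L)\le2Cw_t/L$, which suffices because $\beta\le2$. Iterate the claim $\lfloor\log_L(n/m)\rfloor$ times. Then take $\epsilon$ small and $L$ large. □

LEMMA 10. *Draw $S\subset\{1,\dots,n\}$ with probability $\hat\psi_n(S)^2/q_n(1)$. For every $\epsilon>0$, with probability tending to one,*
$$\hat\psi_n(S)^2\le\exp\{-(\kappa_*/4-\epsilon)\log^2n\}.$$

PROOF. For $S=\{j_1<\dots<j_k\}$, put $j_0=0$, $g_i=j_i-j_{i-1}$, and $G(S)=\sum_i\log(2g_i)$. Adding a point cannot decrease $G$, since $4gg'\ge2(g+g')$ for positive integers $g,g'$. We first show that
$$\hat\psi_n(S)^2\le(n+1)e^{-G(S)}.\tag{A8}$$

Let $T$ be the shift $(Tv)(a)=v(a+1)$ on $\ell^2(\{1,2,\dots\})$. Given $s_i$, the killed walk defining $\psi_n$ has transition operator $B_0+s_iB_1$, where $B_0=(2+T+T^*)/4$ and $B_1=(T-T^*)/4$. Thus
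$$\hat\psi_n(S)=\big\langle\delta_1,\ B_0^{g_1-1}B_1\cdots B_0^{g_k-1}B_1B_0^{n-j_k}\,1_{[1,n+1]}\big\rangle.$$
We have $0\le B_0\le1$ and $B_1^*=-B_1$. Moreover,
$$B_0(1-B_0)-B_1^*B_1=(2-TT^*-T^*T)/8\ge0.$$
So $\|B_0^{g-1}B_1\|^2\le\max_{0\le\lambda\le1}\lambda^{2g-1}(1-\lambda)\le1/(2g)$, which proves (A8).

We next show that $G(S)$ is typically large. Fix an integer $\ell\ge3$, and define the blocks $\mathcal B_i=\{j:i^\ell+i^{\ell-2}<j\le(i+1)^\ell\}$. Given $a\in(0,1)$, let $m$ be the least power of $b=2^\ell$ with $m\ge n^a$. Let $K_a$ count the blocks with $i^\ell\ge m$ that meet $S$.

Fix $r\in(0,1)$. Form $\tilde s$ from $s$ by resampling each block with $i^\ell\ge m$ as a whole, independently and with probability $1-r$. Then
$$q_n(1)\,Er^{K_a}=E[\psi_n(s)\psi_n(\tilde s)].$$
The right side is the probability that a process started at $(1,1)$ stays in the open quadrant until time $n$. Its steps are $\frac12(s_j+s_j',\tilde s_j+s_j'')$, where $s'$ and $s''$ are independent sign sequences.

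Until time $m$, this process is the $(1,0)$-walk. After time $m$, it satisfies the conditions of Lemma 9. Condition 1 holds because no block straddles a power of $b$. Condition 2 and tightness hold because each coordinate is a lazy simple random walk. For condition 3, the increments over the intervals $(i^\ell,(i+1)^\ell]$ are independent. Within $[t,Lt]$, these intervals have length $o(t)$, and the blocks fill all but a vanishing fraction of them. Lyapunov's central limit theorem therefore identifies the limit, with correlation $r/2$.

Lemma 9 and part 2 of Lemma 8 now bound $q_n(1)Er^{K_a}$ by $m^{-3/4}(m/n)^{\beta(r)/2}n^{o(1)}$. Since $q_n(1)\asymp n^{-3/4}$,
$$Er^{K_a}\le n^{(1-a)\Lambda(\log r)/2+o(1)}.$$
Markov's inequality, with $r$ close to 1, shows that $K_a\ge((1-a)\kappa_*/2-o(1))\log n$ with probability tending to one.

Keep one point of $S$ from each block that it meets. In the resulting set, the gap ending in $\mathcal B_i$ is at least $i^{\ell-2}$. Hence, with probability tending to one,
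$$G(S)\ge\Big(1-\frac2\ell\Big)\frac{\log n}\ell\sum_{h=1}^{\ell-1}K_{h/\ell}\ge\Big[\Big(1-\frac2\ell\Big)\Big(1-\frac1\ell\Big)\frac{\kappa_*}4-o(1)\Big]\log^2n.$$
Take $\ell$ large and apply (A8). □
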